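\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{A\hspace{-1.4mm}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{\Large\textsc{Data-Driven Exploration with a Single Resample\\ for Heavy-Tailed Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-armed bandits with symmetric rewards, random sign flips provide upper confidence bounds (UCBs) that need no moment information. The RMM-UCB algorithm of Tam\'as, Szentp\'eteri and Cs\'aji draws about $t\log^2 t$ resamples in round $t$, turns each into a $50\%$ confidence bound, and uses the largest. We ask how many resamples are needed, and show that one is enough. The resulting policy keeps each past reward with probability one half, estimates the locations from what is kept, and acts greedily. With the $L^{3/2}$ estimate, its regret is $O(\sum_i(\Delta_i+\tau^2/\Delta_i)\log n)$ for all symmetric rewards with mean absolute deviation at most $\tau$, without knowing $\tau$ or $n$. Under mild conditions we find its exact asymptotic regret, and prove that $t\log^2t$ resamples at least double it. We also show that neither the symmetry nor the discarding of half of the data can be relaxed.
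\end{abstract}

\section{Introduction}

This paper concerns \emph{stochastic multi-armed bandits} (MABs), the basic model of learning while acting. Two principles dominate their theory. \emph{Optimism} selects the arm with the highest upper confidence bound \citep{lai,auer}. \emph{Randomization} selects the arm which is best according to a single random draw \citep{thompson,ag}. Both usually have to be told something about the noise, such as a variance proxy or a likelihood.

For rewards whose central moments of order $1+a$ are at most $M$, \citet{bubeck} showed that the worst-case regret is of order $n^{1/(1+a)}$, up to logarithms. Their policies use $a$ and $M$, and in general the same guarantees cannot be kept without this knowledge \citep{genalti24,genalti26}. Symmetry offers a way out, since symmetric noise can be resampled exactly by flipping its signs \citep{hartigan,sps}.

\subsection{Stochastic Multi-Armed Bandits}

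There are $K$ arms. The rewards of arm $i$ are drawn independently from an unknown distribution $\nu_i$, symmetric about $\mu_i$. We let $\mu_1>\mu_i$ for $i\ge2$, and $\Delta_i\doteq\mu_1-\mu_i$. If $T_i(n)$ denotes the number of pulls of arm $i$ in the first $n$ rounds, the regret is
\[
R_n\doteq\sum_{i\ge2}\Delta_i\,\EE[T_i(n)].
\]

\subsection{Data-Driven Bandits}

The MARS algorithm of \citet{mars} uses the maximum of many random subsample means. For light-tailed symmetric rewards and a known horizon, it satisfies
\begin{equation}\label{eq:mars}
R_n\le\sum_{i\ge2}\Big(3+\frac{3\log n}{x_i}\Big)\Delta_i,\qquad x_i=-\log\frac{1+e^{-I_i(\Delta_i)}}2,
\end{equation}
where $I_i$ is the Cram\'er rate function of the noise. \citet{rmm} combined sign flips with the median-of-means estimator. Their resampled median-of-means (RMM) policy, RMM-UCB, is anytime and parameter-free, and guarantees
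\begin{equation}\label{eq:rmm}
R_n=O\Big(\sum_{i\ge2}\big(\Delta_i+(M/\Delta_i)^{1/a}\big)\log^2n\Big).
\end{equation}
\citet{do} reduced $\log^2n$ to $\log n$ with a trimmed index, for which only the optimal arm has to be symmetric. The dependence on the gaps remains $\Delta_i^{-1/a}$.

The lower bound of \citet{bubeck} uses skewed rewards, and it can be beaten when all arms are symmetric \citep{zhong,dorn}. In particular, \citet{dorn} obtain regret $O(\sum_i\Delta_i^{-1}\log^3n)$ with a method tuned to the horizon and to a bound on the initial error. In another direction, \citet{cassel24} and \citet{cassel26} build optimistic indices from only logarithmically many batch means, for light-tailed or bounded rewards.

\subsection{Bootstrapped Bandits}

The index of RMM-UCB is the maximum of $\lceil t\log^2t\rceil$ variables, each of which is a $50\%$ UCB computed from one resample. For \citet{rmm} these variables are intermediate objects. We ask: \emph{is one of them already enough to explore?}

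With a single block, such a variable is the mean of a random half of the data. Acting greedily on it is a form of the double-or-nothing bootstrap heuristic of \citet{eckles}. Plain bootstrap policies are known to fail on some instances, and are therefore supplemented with forced exploration or pseudo-rewards \citep{vaswani,kveton,wan}. Subsampling also appears in duelling algorithms, whose guarantees rest on a balance condition between the arms \citep{baudry}.

We answer the question in the affirmative. Under finite variance, the one-block RMM bound from a single resample has logarithmic regret. For heavy tails we replace the median-of-means by the $L^{3/2}$ estimate. This removes a logarithm from \eqref{eq:rmm}, improves $\Delta_i^{-1/a}$ to $\Delta_i^{-1}$, and needs only a first moment (Theorem \ref{thm:regret}). We then determine the exact asymptotic regret and show that additional resamples cannot lower it (Theorem \ref{thm:exact}). Finally, a bootstrap with finitely many nonnegative weight values turns out to work for all symmetric bandits of our class \emph{if and only if} it discards each observation with probability at least $1/2$ (Theorem \ref{thm:fail}).

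\section{Half-Sample Type Confidence Bounds}

Fix $\gamma\in(0,1]$ and let $\psi(x)\doteq\sign(x)|x|^\gamma$. We consider observations $X_j$ and, independently of them, random weights $w_j$.
\begin{assumption}\label{a:sym}
$X_1,X_2,\dots$ are i.i.d.\ and symmetric about $\mu$.
\end{assumption}
\begin{assumption}\label{a:mom}
$\tau\doteq(\EE|X_1-\mu|^{2\gamma})^{1/(2\gamma)}<\infty$.
\end{assumption}
\begin{assumption}\label{a:w}
$w_1,w_2,\dots$ are i.i.d., take finitely many nonnegative values, and $1/2\le\PP(w_1=0)<1$.
\end{assumption}
The main example is the \emph{fair coin}, for which $w_j$ is uniform on $\{0,1\}$. Note that $\tau$ is the standard deviation for $\gamma=1$ and the mean absolute deviation for $\gamma=1/2$. Any $\gamma<1/2$ also covers Cauchy noise. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma$ and the law of $w_1$, and they may change from line to line.

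\subsection{The One-Sided Test with a Single Resample}

For a sample of size $s\ge0$, let
\begin{equation}\label{eq:U}
U\doteq\sup\Big\{\theta:\sum_{j=1}^sw_j\,\psi(X_j-\theta)\ge0\Big\}.
\end{equation}
Thus $U$ minimizes $\sum_jw_j|X_j-\theta|^{1+\gamma}$ if some weight is positive, and $U=+\infty$ otherwise.

For the fair coin, $\alpha_j=1-2w_j$ are Rademacher signs, and the inequality in \eqref{eq:U} reads
\[
\sum_j\psi(X_j-\theta)\ \ge\ \sum_j\psi\big(\alpha_j(X_j-\theta)\big).
\]
Hence $U$ is the upper confidence bound of the one-sided sign-flip test with one alternative sample. For $\gamma=1$ it is the RMM bound with $m=2$ and $k=1$, except that ties are accepted rather than broken at random. Our analysis concerns the conditional probability
\[
q_s(\theta)\doteq\PP(U\ge\theta\mid X_1,\dots,X_s)=\PP\Big(\sum_{j=1}^sw_j\psi(X_j-\theta)\ge0\ \Big|\ X_1,\dots,X_s\Big).
\]

\subsection{Remarks on Exact Coverage}

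An arm has to wait about $1/q_s(\theta)$ rounds until a fresh copy of $U$ reaches $\theta$. For the fair coin and continuous noise, $q_s(\mu)$ is uniform on $\{l2^{-s}:1\le l\le2^s\}$. This is the typical value theorem of \citet{hartigan}; see \citet[Chapter 9]{efron} for M-estimates. So $\EE[1/q_s(\mu)]$ is a harmonic sum, of order $s$, and exact coverage alone does not keep the waiting time bounded.

Analyses of Thompson sampling usually proceed by showing that $\EE[1/q_s(\mu-\eps)]-1$ is summable in $s$. Here this is false. If $X_j-\mu=\pm1$ and $\eps<1$, then with probability $2^{-s}$ all observations equal $\mu-1$, in which case $q_s(\mu-\eps)=2^{-s}$. Every term of the series is thus at least $1/2$.

\subsection{Exceedance Probabilities}

Our key result is that the expected waiting time nevertheless stays bounded. We also use its truncated version $\varphi_n(q)\doteq\sum_{l=1}^n(1-q)^l$. On $[0,1]$ this function is convex, decreasing and $n^2$-Lipschitz, and $\varphi_n(q)\le1/q-1$. All proofs are given in the supplementary material.

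\begin{theorem}\label{thm:below}
Assume A\ref{a:sym}--A\ref{a:w}. Let $\eps>0$, $H\doteq(1+\tau/\eps)^2$ and $q_s=q_s(\mu-\eps)$.
\begin{enumerate}
\item[(a)] $\EE[1/q_s]\le CH$ for every $s$.
\item[(b)] $\sum_{s=1}^n\EE\varphi_n(q_s)\le CH\log n$ for every $n\ge2$.
\item[(c)] For the fair coin, if $\PP(|X_1-\mu|\le\eps/2)>0$, then $\EE[1/q_s]=1+o(1/s)$.
\end{enumerate}
\end{theorem}

Above the centre, $q_s$ decays exponentially. The relevant exponent is
\begin{equation}\label{eq:Lambda}
\Lambda(\theta)\doteq\sup_{\lambda\ge0}\ -\EE\,\ell\big(\lambda\psi(X_1-\theta)\big),\qquad\ell(y)\doteq\log\frac{1+e^y}2 .
\end{equation}
Exponents of this kind are familiar from the Bahadur efficiency of signed rank tests \citep{klotz}.

\begin{theorem}\label{thm:above}
Assume A\ref{a:sym}--A\ref{a:w}. Let $\eps$ and $H$ be as above, $\theta=\mu+\eps$ and $q_s=q_s(\theta)$. Then $0<\Lambda(\theta)\le\log2$, and the following hold.
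\begin{enumerate}
\item[(a)] $\sum_{s=1}^n\PP(q_s>1/n)\le CH\log n$ for every $n\ge2$.
\item[(b)] For the fair coin, $\sum_{s=1}^n\PP(q_s>1/n)\le(1+o(1))\log n/\Lambda(\theta)$.
\item[(c)] Almost surely, $-\Lambda(\theta)\le\liminf_ss^{-1}\log q_s\le\limsup_ss^{-1}\log q_s<0$.
\end{enumerate}
\end{theorem}

\section{Half-Sample Greedy Algorithm}

We now return to bandits, under the following condition.
\begin{assumption}\label{a:bandit}
Every $\nu_i$ is symmetric about $\mu_i$, and $\tau_i\doteq(\EE_{X\sim\nu_i}|X-\mu_i|^{2\gamma})^{1/(2\gamma)}<\infty$.
\end{assumption}

\begin{algorithm}[ht]
\caption{Resampled greedy policy}\label{alg}
\textbf{Inputs:} power $\gamma$, weight law, numbers of resamples $N_t\ge1$
\begin{algorithmic}[1]
\STATE In round $t$, draw $N_t$ fresh weight vectors for every arm $i$, each of length $T_i(t-1)$.
\STATE Evaluate \eqref{eq:U} on the past rewards of arm $i$ with each vector. Let $U_i(t)$ be the largest value.
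\STATE Pull an arm that maximizes $U_i(t)$, breaking ties by a fixed rule.
\end{algorithmic}
\end{algorithm}

We call Algorithm \ref{alg} with the fair coin and $N_t=1$ the \emph{half-sample greedy} (HSG) policy. It is anytime, and its decisions do not change if all rewards are shifted or multiplied by a positive number. The fixed choice $\gamma=1/2$ serves all integrable symmetric rewards.

\begin{theorem}\label{thm:regret}
Assume A\ref{a:w} and A\ref{a:bandit}, and let $N_t=1$. For every $n\ge2$,
\begin{equation}\label{eq:main}
R_n\le C\sum_{i\ge2}\Big(\Delta_i+\frac{\tau_1^2+\tau_i^2}{\Delta_i}\Big)\log n .
\end{equation}
Moreover, with $\tau=\max_i\tau_i$, we have $R_n\le C\tau\sqrt{Kn\log n}+C\log n\sum_i\Delta_i$.
\end{theorem}

If $\gamma=1/2$ and all central moments of order $1+a$ are at most $M$, then $\tau\le M^{1/(1+a)}$. Hence $\tau^2/\Delta_i\le\Delta_i+(M/\Delta_i)^{1/a}$ for $a\in(0,1]$, and \eqref{eq:main} improves \eqref{eq:rmm}.

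The order $(\Delta_i+\tau^2/\Delta_i)\log n$ is the best possible for integrable symmetric rewards, by Theorem \ref{thm:aux}(e). Indeed, the equal mixture of $\nu_i$ and its reflection about a point above $\mu_1$ is a better symmetric arm within KL divergence $\log2$ of $\nu_i$, which forces the first term. Gaussian arms force the second.

Next we identify the constant. Let $\Lambda_i(\theta)$ be \eqref{eq:Lambda} for $X_1\sim\nu_i$, and let $\Lambda_i\doteq\Lambda_i(\mu_1)$.

\begin{theorem}\label{thm:exact}
Assume A\ref{a:bandit} and that $\nu_i(\{\mu_1\})=0$ for $i\ge2$.
\begin{enumerate}
\item[(a)] If $\mu_1$ lies in the support of $\nu_1$, then HSG satisfies
\[
\lim_{n\to\infty}\frac{R_n}{\log n}=\sum_{i\ge2}\frac{\Delta_i}{\Lambda_i}.
\]
\item[(b)] For any weights satisfying A\ref{a:w} and any schedule with $\log N_t/\log t\to\rho\in[0,\infty)$,
\[
\liminf_{n\to\infty}\frac{R_n}{\log n}\ge(1+\rho)\sum_{i\ge2}\frac{\Delta_i}{\Lambda_i}.
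\]
\end{enumerate}
\end{theorem}

Thus, for a given $\gamma$, one fair-coin resample is asymptotically best among these policies, on every such instance. The schedule of RMM-UCB has $\rho=1$, so it at least doubles the regret of Algorithm \ref{alg}.

Let $\gamma=1$ and let arm $i$ have variance $\sigma_i^2$. From $\ell(y)\le y/2+y^2/8$ we get
\[
\frac{\Delta_i}{\Lambda_i}\le\frac{2\sigma_i^2}{\Delta_i}+2\Delta_i .
\]
The first term is the Lai--Robbins constant of a Gaussian arm with \emph{known} variance. Also, $\Lambda_i\ge x_i$ by Jensen's inequality, so the constant of HSG is at most one third of that in \eqref{eq:mars}.

\section{Necessity of the Assumptions}

Each of our three assumptions is needed, already against a deterministic competitor.

\begin{theorem}\label{thm:fail}
Let $K=2$ and $N_t=1$. Let arm $1$ pay copies of a variable $W$ with $\EE W=0$, and let arm $2$ pay the constant $-\Delta<0$.
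\begin{enumerate}
\item[(a)] Let the weights be i.i.d.\ and nonnegative, with $z\doteq\PP(w_1=0)<r\doteq\PP(W<-\Delta)$. Then $R_n=\Omega(n^{1-\beta})$, where $\beta=\log r/\log z<1$, and $\beta=0$ if $z=0$.
\item[(b)] Let $W$ be any non-symmetric variable. After possibly replacing $W$ by $-W$, for every sufficiently small $\Delta$ there is a $\beta<1$ such that HSG has $R_n=\Omega(n^{1-\beta})$.
\item[(c)] Let $W$ be symmetric, with $\PP(|W|>x)=\Omega(x^{-\alpha})$ for some $\alpha\in(1,2)$. Then HSG with $\gamma=1$ has $R_n=\Omega(n^{2-\alpha})$.
\end{enumerate}
\end{theorem}

Part (a) is a quantitative form of the counterexamples of \citet{kveton} and \citet{wan}. For continuous symmetric noise, $r\to1/2$ as $\Delta\to0$. So every weight law with $\PP(w_1=0)<1/2$, including Poisson$(1)$, fails on some Gaussian instance of this form, and the threshold in A\ref{a:w} is sharp. Part (b) holds even for bounded $W$ and $\gamma=1$, when the half-sample mean is unbiased. Part (c) explains why heavy tails call for $\gamma<1$.

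\section{Conclusion}

For symmetric bandits, sign flips do not have to be amplified into high-confidence bounds. One fresh $50\%$ bound per arm and round gives regret of optimal order under a first moment, and more resamples cannot reduce its leading constant. Our results have some limits. They concern the statistics \eqref{eq:U}, and do not cover the median-of-means with several blocks. The bound \eqref{eq:main} involves the scale of the optimal arm, and its constant was not optimized. The optimality in Theorem \ref{thm:exact} is relative to the family of Algorithm \ref{alg}, not to all policies.

\newpage
\appendix
\begin{center}{\LARGE\textsc{Supplementary Material}}\end{center}

\section{Proof of Theorem \ref{thm:below}}

We reduce the theorem to a counting problem on the discrete cube. Given $u_j,d_j\ge0$ for $j\in[s]=\{1,\dots,s\}$, write $u(A)=\sum_{j\in A}u_j$, and similarly $d(A)$. For independent uniform subsets $A,B$ of $[s]$, let
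\[
G(x)\doteq\PP(u(B)\le x),\qquad Q(A)\doteq\PP\big(u(B)\le u(A)+d(A\triangle B)\mid A\big)\ \ge\ G(u(A)).
\]
Lemmas \ref{lem:shift} and \ref{lem:cube} below bound the inverse moments of these quantities.

By homogeneity we may assume that $\tau+\eps=1$, so that $H=\eps^{-2}$, and that the positive weights lie in $[1,\bar w]$. Since $\PP(w_1=0)\ge1/2$, we can write
\begin{equation}\label{eq:split}
w_j=v_j\,\mathbb I(j\in S),
\end{equation}
where $S$ is a uniform subset of $[s]$ and the $v_j\in\{0\}\cup[1,\bar w]$ are i.i.d.\ and independent of $S$. By symmetry, $W_j\doteq X_j-\mu=\zeta_j|W_j|$ with Rademacher signs $\zeta_j$ independent of the magnitudes. Set
\[
A=\{j:\zeta_j=1\},\qquad u_j=v_j(|W_j|+\eps/2)^\gamma,\qquad d_j=v_j\,\frac{\gamma\eps}2\,(|W_j|+\eps)^{\gamma-1}.
\]
The set $A$ is uniform and independent of $\mathcal G\doteq\sigma(|W_j|,v_j:j\le s)$. We always apply the lemmas conditionally on $\mathcal G$. Note that $u_j\le\bar w(|W_j|^\gamma+1)$, so $\EE[u_j^2\mid v]\le4\bar w^2$.

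We have $\zeta_j(|W_j|+\eps/2)\le W_j+\eps/2$, and the slope of $\psi$ on $[W_j+\eps/2,W_j+\eps]$ is at least $\gamma(|W_j|+\eps)^{\gamma-1}$. Therefore
\[
v_j\psi(W_j+\eps)\ge\zeta_ju_j+d_j .
\]
For $B=A\triangle S$ we have $\sum_{j\in S}\zeta_ju_j=u(A)-u(B)$. Hence $q_s$ is at least the average of $Q(A)$ over $v$, and Jensen's inequality gives
\[
\EE[1/q_s]\le\EE[1/Q(A)],\qquad\EE\varphi_n(q_s)\le\EE\varphi_n(Q(A)).
\]

\emph{Part (a).} Condition on $v$ and delete the indices with $v_j=0$, which do not affect $Q$. If none remains, then $Q=1$. Otherwise let $s'$ be the number that remain, and let $b=4\bar w$. By Chebyshev's inequality, $\sum_ju_j>bs'$ has probability at most $1/s'$. By Lemma \ref{lem:shift}(a), this event contributes at most $(1+s')/s'\le2$.

On its complement we use Lemma \ref{lem:cube}. If $u_j\le200b$, then $|W_j|+\eps\le2(200b)^{1/\gamma}$, and so $d_j\ge\delta\doteq c\eps$, where we may take $c\le1/2$. Also, $u_j\ge\eps/2\ge\delta$ for all remaining $j$. The lemma yields the bound $C\eps^{-2}$.

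\emph{Part (b).} Markov's inequality gives $\PP(|W_j|\le2^{1/(2\gamma)})\ge1/2$. So, for a suitable $c$, the independent events $\{j\in S,\ d_j\ge c\eps\}$ have probability at least $\PP(w_1>0)/2$. By Hoeffding's inequality there are constants $c_1,c_2>0$ such that $\PP(d(S)<h)\le e^{-c_2s}$ for $h=c_1\eps s$. Furthermore,
\[
Q(A)\ge G(u(A)+h)-\PP(d(S)<h\mid\mathcal G).
\]
The properties of $\varphi_n$ and Lemma \ref{lem:shift}(b) now give
\[
\EE\varphi_n(q_s)\le\frac{8\sum_j\EE u_j^2}{h^2}+n^2e^{-c_2s}\le\frac{CH}s+n^2e^{-c_2s}.
\]
We sum this over $3c_2^{-1}\log n<s\le n$, and use part (a) for the smaller values of $s$.

\emph{Part (c).} Now $v_j=1$. Let $J=\{j:|W_j|\le\eps/2\}$, $\pi=\PP(1\in J)$ and $h=\psi(\eps/2)\pi s/8$. For $j\in J$ we have $\psi(W_j+\eps)\ge\psi(\eps/2)$, whatever the sign of $W_j$. If $|J|\ge\pi s/2$, then $|S\cap J|\ge\pi s/8$ with conditional probability at least $1-e^{-\pi s/16}$. Since $S\cap J$ and $S\setminus J$ are conditionally independent, in this case
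\[
q_s\ge(1-e^{-\pi s/16})\,G(u(A)+h),
\]
where $G$ and $u$ are now formed from the indices outside $J$. The event $|J|<\pi s/2$ has probability at most $e^{-\pi^2s/2}$. With $\kappa_s=4h^{-2}\sum_{j\le s}u_j^2$, the two parts of Lemma \ref{lem:shift} give
\[
\EE[1/q_s]\le\frac{1+2\,\EE[\kappa_s\min(1,\kappa_s)]}{1-e^{-\pi s/16}}+(1+s)e^{-\pi^2s/2}.
\]
By the law of large numbers, $s\kappa_s$ converges to a constant almost surely and in $L^1$. Hence $\EE[s\kappa_s\min(1,\kappa_s)]\to0$, which proves the claim. \qed

\medskip
Inequality \eqref{eq:local} in the next proof is a local tail bound of the type proved by \citet{dl}. We include its short derivation.

\begin{lemma}\label{lem:shift}
(a) $\EE[1/G(u(A))]\le1+s$. (b) For $h>0$ and $\kappa=4h^{-2}\sum_ju_j^2$,
\[
\EE[1/G(u(A)+h)]\le1+2\min(\kappa,\kappa^2).
\]
\end{lemma}
\begin{proof}
List the subsets in increasing order of $u$. The $l$th one has $G(u(A))\ge l2^{-s}$, so the expectation in (a) is at most $\sum_{l\le2^s}1/l\le1+s$.

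For (b) we may assume $\kappa>0$. Let $f(A)=(x-u(A))_+$. Changing the membership of $j$ lowers $f$ by at most $u_j\mathbb I(f>0)$, so Theorem \ref{thm:aux}(a) gives $\mathrm{Ent}(f^2)\le G(x)\sum_ju_j^2$. Jensen's inequality on $\{f>0\}$ gives $\mathrm{Ent}(f^2)\ge\EE[f^2]\log(1/G(x))$. As $\EE[f^2]\ge(h/2)^2G(x-h/2)$, we obtain
\begin{equation}\label{eq:local}
G(x-h/2)\le\frac{\kappa\,G(x)}{\log(1/G(x))}\qquad\text{whenever }0<G(x)<1 .
\end{equation}
Let $\Gamma=G(u(A)+h)$ and $y\in(0,1)$. The event $\{\Gamma\le y\}$ is either empty or equal to $\{u(A)\le z\}$ for some $z$ with $G(z+h)\le y$. Using monotonicity of $G$, and \eqref{eq:local} twice, we get
\[
\PP(\Gamma\le y)\le y\min\big(1,\kappa^2/\log^2(1/y)\big).
\]
Consequently,
\[
\EE[1/\Gamma]-1=\int_0^1\PP(\Gamma\le y)\,\frac{dy}{y^2}\le\int_0^\infty\min(1,\kappa^2/x^2)\,dx=2\kappa .
\]
For the other bound, the range $y\le1/e$ contributes at most $\kappa^2$. By Hoeffding's inequality, the remaining range contributes at most
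\[
e^2\,\EE[1-\Gamma]=e^2\,\PP(u(B)-u(A)>h)\le e^{2-4/\kappa}\le\kappa^2/4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cube}
Let $s\ge1$ and $0<\delta\le b$. Suppose that $\sum_ju_j\le bs$, that $u_j\ge\delta$ for all $j$, and that $d_j\ge\delta$ whenever $u_j\le200b$. Then $\EE[1/Q(A)]\le12000\,(b/\delta)^2$.
\end{lemma}
\begin{proof}
Rescale so that $b=1$, and let $\eta=\delta/200$. Write $F=2^sG$ and $D=2^sQ$ for the corresponding numbers of sets, so that $\EE[1/Q(A)]=\sum_A1/D(A)$. Call $j$ \emph{light} if $u_j\le2$. At least $s/2$ indices are light.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:far}
D(A)\ge F(x)/2\qquad\text{if }16\le x\le s\text{ and }(1-2\eta)x\le u(A)\le x .
\end{equation}
Let $p=\lfloor x/4\rfloor\ge\max(4,x/5)$ and $y=s/(2p)\ge2$. Counting the sets of $p$ light indices shows that $F(x)\ge y^p$. A Hamming ball of radius $r\in(0,s]$ has at most $(es/r)^r$ points. Since $20e\le y^6$, the number of sets $B$ with $|A\triangle B|\le p/10$ is at most
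\[
(20ey)^{p/10}\le y^{0.7p}\le F(x)/2 .
\]
Hence at least $F(x)/2$ sets $B$ satisfy both $u(B)\le x$ and $|A\triangle B|\ge x/50$. For each of them $u(A\triangle B)\le2x$, so at most $x/100$ elements of $A\triangle B$ have $u_j>200$. Thus $d(A\triangle B)\ge\delta x/100=2\eta x$, and $B$ is counted in $D(A)$.

\emph{Step 2.} Let $x\le\delta s/8$. Every set $B$ with $u(B)\le x$ has at most $s/8$ elements. A set with $u(B)\le x-2$ can therefore be extended by a light index in at least $3s/8$ ways. Each resulting set is counted in $F(x)$, and arises in at most $s/8$ ways. So $F(x)\ge3F(x-2)$, and by iteration
\begin{equation}\label{eq:grow}
F(x-z)\le3^{-\lfloor z/2\rfloor}F(x)\le2F(x)/z\qquad\text{for }z>0,\ x\le\delta s/8 .
\end{equation}

\emph{Step 3.} Let $x_l=s(1-\eta)^l$. For each $l\ge0$ with $x_l\ge16$, let $\Sigma_l$ be the sum of $1/D(A)$ over the sets with $x_{l+1}<u(A)\le x_l$. By \eqref{eq:far} with $x=x_l$, we have $\Sigma_l\le2$. We use this when $l=0$ or $x_{l-1}>\delta s/8$, that is, for at most $2+\eta^{-1}\log(8/\delta)$ indices.

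For the other indices, \eqref{eq:far} also applies with $x=x_{l-1}$, because $x_{l+1}\ge(1-2\eta)x_{l-1}$. Together with \eqref{eq:grow}, this gives
\[
\Sigma_l\le\frac{2F(x_l)}{F(x_{l-1})}\le\frac4{\eta\,x_{l-1}} .
\]
These bounds form a geometric progression whose sum is at most $1/(4\eta^2)$.

The sets not yet covered have $u(A)<16$. Group them by splitting $[0,16)$ into at most $17/\delta$ intervals of length at most $\delta$. Distinct sets $A,B$ of one group differ in an index with $u_j<16$, so $d(A\triangle B)\ge\delta$. Hence $D(A)$ is at least the size of the group, and each group contributes at most $1$. Altogether,
\[
\sum_A\frac1{D(A)}\le4+\frac{400}\delta\log\frac8\delta+\frac{10^4}{\delta^2}+\frac{17}\delta\le\frac{12000}{\delta^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:above}}

Again assume $\tau+\eps=1$. Let $W_j=X_j-\mu$ and $Y_j=\psi(W_j-\eps)$. Then $\EE Y_1^2\le4$, and by symmetry and Markov's inequality,
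\[
2g\doteq-\EE Y_1=\tfrac12\,\EE\big[\psi(|W_1|+\eps)-\psi(|W_1|-\eps)\big]\ge\gamma\eps\,\EE(|W_1|+1)^{\gamma-1}\ge c\eps .
\]
In particular, $\lambda\mapsto\EE\ell(\lambda Y_1)$ has a negative derivative at $0$. As $\ell\ge-\log2$, we get $0<\Lambda(\theta)\le\log2$. Hoeffding's inequality for the weights gives, with $c_0=2(\EE w_1/\bar w)^2$,
\begin{equation}\label{eq:hoef}
q_s\le\exp\Big(-\frac{c_0g^2s^2}{\sum_{j\le s}Y_j^2}\Big)\qquad\text{whenever }\sum_{j\le s}Y_j\le-gs .
\end{equation}

\emph{Part (a).} Let $Z_j=Y_j^2\log n/(c_0g^2)$, so that $\EE Z_1\le CH\log n$. By \eqref{eq:hoef} and Chebyshev's inequality,
\[
\PP(q_s>1/n)\le\frac4{g^2s}+\PP\Big(\sum_{j\le s}Z_j>s^2\Big).
\]
The first terms add up to at most $CH\log n$. Markov's inequality for the square of $\sum_j\min(Z_j,s^2)$ bounds the second term by
\[
\min\big(1,(\EE Z_1)^2/s^2\big)+s\,\EE\min(1,Z_1^2/s^4).
\]
For $z\ge0$, comparison with an integral gives $\sum_s\min(1,z^2/s^2)\le2z$ and
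\[
\sum_ss\min(1,z^2/s^4)\le\sqrt z\sum_s\min(1,z^{3/2}/s^3)\le2z .
\]
So the second terms add up to at most $4\,\EE Z_1$.

\emph{Part (b).} Let $0<\Lambda'<\Lambda(\theta)$ and choose $\lambda\ge0$ with $\EE\ell(\lambda Y_1)<-\Lambda'$. For the fair coin, the Chernoff bound reads
\begin{equation}\label{eq:chernoff}
q_s\le\exp\sum_{j\le s}\ell(\lambda Y_j).
\end{equation}
For $s\ge\log n/\Lambda'$ it gives $\PP(q_s>1/n)\le\PP(\sum_{j\le s}\ell(\lambda Y_j)>-\Lambda's)$. Since $|\ell(y)|\le|y|$, the summands have finite variance, and these probabilities are summable by Theorem \ref{thm:aux}(b). The total is thus at most $\log n/\Lambda'+O(1)$. Let $\Lambda'\uparrow\Lambda(\theta)$.

\emph{Part (c).} The upper bound follows from \eqref{eq:hoef} and the strong law of large numbers. For the lower bound, use \eqref{eq:split} and put
\[
Y_j'=v_jY_j,\qquad q_s'=\PP\Big(\sum_{j\in S}Y_j'\ge0\ \Big|\ v,Y\Big),\qquad L(\lambda)=\EE\ell(\lambda Y_1').
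\]
Conditioning on $v_1$ shows that $L\ge-\Lambda(\theta)$ on $[0,\infty)$. We claim that, almost surely,
\begin{equation}\label{eq:ld}
\liminf_ss^{-1}\log q_s'\ge\inf_{\lambda\ge0}L(\lambda).
\end{equation}
If $Y_1'\le0$ almost surely, then $q_s'=2^{-|\{j\le s:Y_j'<0\}|}$, and both sides equal $-\PP(Y_1'<0)\log2$.

Otherwise $L$ is continuously differentiable and strictly convex, with $L'(0)<0$ and $L(\lambda)\to\infty$. It has a minimizer $\lambda^*>0$. Fix $\lambda>\lambda^*$, and tilt the law of $S$ by including each $j$ independently with probability $\ell'(\lambda Y_j')$. The density of the uniform law with respect to the tilted one is
\[
\exp\Big(\sum_{j\le s}\ell(\lambda Y_j')-\lambda\sum_{j\in S}Y_j'\Big).
\]
Almost surely, the tilted mean of $s^{-1}\sum_{j\in S}Y_j'$ tends to $L'(\lambda)>0$, and its tilted variance tends to $0$. Hence the left side of \eqref{eq:ld} is at least $L(\lambda)-\lambda L'(\lambda)$. Letting $\lambda\downarrow\lambda^*$ proves the claim.

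Finally, $q_s$ is the average of $q_s'$ over $v$, and $s^{-1}\log q_s'\ge-\log2$. Jensen's inequality, Fubini's theorem and Fatou's lemma transfer \eqref{eq:ld} to $q_s$. \qed

\section{Proof of Theorem \ref{thm:regret}}

From now on we generate the infinite reward sequence of each arm in advance. We write $q_{i,s}(\theta)$ for $q_s(\theta)$ computed from the first $s$ rewards of arm $i$, so that $q_{i,0}=1$.

Apply Lemma \ref{lem:decomp} with $\theta=\mu_1-\Delta_i/2=\mu_i+\Delta_i/2$. Theorems \ref{thm:below}(b) and \ref{thm:above}(a) give
\[
\EE T_i(n)\le C\big(1+(\tau_1^2+\tau_i^2)/\Delta_i^2\big)\log n,
\]
which is \eqref{eq:main}. For the second claim, the arms with $\Delta_i\le\tau\sqrt{K\log n/n}$ cost at most $\tau\sqrt{Kn\log n}$ in total, and we apply the last display to the others. \qed

\medskip
The following decomposition is essentially that of \citet{ag} and \citet{kveton}.

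\begin{lemma}\label{lem:decomp}
If $N_t=1$, then for every $i\ge2$ and $\theta\in\mathbb R$,
\[
\EE T_i(n)\le2+\sum_{s=1}^n\EE\varphi_n(q_{1,s}(\theta))+\sum_{s=1}^n\PP(q_{i,s}(\theta)>1/n).
\]
\end{lemma}
\begin{proof}
Condition on the reward sequences, and first count the pulls of arm $i$ with $U_i(t)\ge\theta$. For each $s\ge0$ with $q_{i,s}(\theta)>1/n$, at most one of them has $T_i(t-1)=s$. The expected number of the others is at most $n\cdot(1/n)=1$.

At every remaining pull of arm $i$, all indices are below $\theta$. Fix $s$, and consider the successive rounds in which $T_1(t-1)=s$ and $\max_{j\ne1}U_j(t)<\theta$. In each such round, given the past and the other indices, $U_1(t)\ge\theta$ has probability $q_{1,s}(\theta)$. When this happens, arm $1$ is pulled and the succession ends. So the probability that at least $l$ of these rounds have $U_1(t)<\theta$ is at most $(1-q_{1,s}(\theta))^l$. Sum over $1\le l\le n$ and over $s$.
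\end{proof}

\section{Proof of Theorem \ref{thm:exact}}

We first show that $\Lambda_i(\cdot)$ is continuous at $\mu_1$. Let $X\sim\nu_i$. The objective in \eqref{eq:Lambda} is jointly continuous and nondecreasing in $\theta$, so $\Lambda_i(\cdot)$ is nondecreasing and left-continuous. If $X<\mu_1$ almost surely, then $\Lambda_i(\mu_1)$ equals the largest possible value $\log2$, and right-continuity follows. Otherwise, as there is no atom at $\mu_1$, we have $\PP(X>\mu_1+2\eps)>0$ for some $\eps>0$. Since $\ell(y)\ge y_+-\log2$, the supremum can then be restricted to one compact set of $\lambda$ for all $\theta\le\mu_1+\eps$. This also gives continuity.

\emph{Part (b).} Fix $i\ge2$, $\theta>\mu_1$ and $\Lambda'>\Lambda_i(\theta)$, and condition on the reward sequences. All $q_{j,s}$ are positive. So by Theorem \ref{thm:above}(c), almost surely there are $c,C>0$, now depending on these sequences, such that
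\[
q_{j,s}(\theta)\le Ce^{-cs}\quad\text{and}\quad q_{i,s}(\theta)\ge ce^{-\Lambda's}\qquad\text{for all }j\in[K],\ s\ge0 .
\]
The probability that some arm with $T_j(t-1)\ge(\rho+3)c^{-1}\log t$ has $U_j(t)\ge\theta$ is at most $CKN_tt^{-\rho-3}$. This is summable, so almost surely it happens only finitely often. In every other round $t\le n$ with $U_i(t)\ge\theta$, the pulled arm also has index at least $\theta$, and so it has fewer than $(\rho+3)c^{-1}\log n$ earlier pulls. Hence there are almost surely $O(\log n)$ rounds $t\le n$ with $U_i(t)\ge\theta$. By Theorem \ref{thm:aux}(c),
\[
\sum_{t\le n}\Big(1-\big(1-q_{i,T_i(t-1)}(\theta)\big)^{N_t}\Big)=O(\log n)\qquad\text{almost surely.}
\]
Since $1-(1-q)^N\ge\frac12\min(1,Nq)$, the terms with $t\ge n/2$ show that
\[
n\min\big(1,\ n^{\rho-o(1)}e^{-\Lambda'T_i(n)}\big)=O(\log n).
\]
Thus $\liminf_nT_i(n)/\log n\ge(1+\rho)/\Lambda'$ almost surely. Apply Fatou's lemma, and then let $\Lambda'\downarrow\Lambda_i(\theta)$ and $\theta\downarrow\mu_1$.

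\emph{Part (a).} The lower bound is part (b) with $\rho=0$. For the upper bound, apply Lemma \ref{lem:decomp} with $\theta=\mu_1-\eps$, where $0<\eps<\Delta_i$. The first sum is $o(\log n)$ by Theorem \ref{thm:below}(c). The second is at most $(1+o(1))\log n/\Lambda_i(\theta)$ by Theorem \ref{thm:above}(b). Let $\eps\downarrow0$. \qed

\section{Proof of Theorem \ref{thm:fail}}

The index of arm $2$ is always at least $-\Delta$, so arm $1$ can be pulled only if $U_1(t)\ge-\Delta$. Write $q_s=q_{1,s}(-\Delta)$. If $q_s\le1/(2n)$, then with conditional probability at least $1/2$, arm $1$ is pulled at most $s$ times in $n$ rounds. Therefore, for every $s\le n$,
\begin{equation}\label{eq:trap}
R_n\ge\tfrac12\,\Delta\,(n-s)\,\PP\big(q_s\le1/(2n)\big).
\end{equation}

\emph{Part (a).} With probability $r^s$ the first $s$ rewards are below $-\Delta$, and then $q_s=z^s$. In \eqref{eq:trap} take $s=\lceil\log(2n)/\log(1/z)\rceil$, or $s=1$ if $z=0$.

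\emph{Part (b).} By Lemma \ref{lem:tanh} below, $\EE\tanh(\lambda\psi(W)/2)\ne0$ for some $\lambda>0$. Changing the sign of $W$ if necessary, we may assume that it is negative. By continuity, $\EE\tanh(\lambda Y/2)<0$ for $Y=\psi(W+\Delta)$ and all small $\Delta$.

Let $\xi=-\ell(\lambda Y)\le\log2$. As $e^\xi=1-\tanh(\lambda Y/2)$, we have $\EE e^\xi>1$. Hence $M_\beta\doteq\EE e^{\beta\xi}>1$ for some $\beta\in(0,1)$. Under the tilted law with density $e^{\beta\xi}/M_\beta$, the variable $\xi$ has a finite mean $\bar\xi$. It is positive, because $\beta\bar\xi-\log M_\beta$ is a KL divergence. Choose $\eta\in(0,\bar\xi)$ with $2\beta\eta\le\log M_\beta$. For large $s$, the law of large numbers under the tilted law gives
\[
\PP\Big(\sum_{j\le s}\xi_j\ge(\bar\xi-\eta)s\Big)\ge\tfrac12M_\beta^s\,e^{-\beta(\bar\xi+\eta)s}\ge\tfrac12e^{-\beta(\bar\xi-\eta)s}.
\]
The bound \eqref{eq:chernoff} does not use symmetry, so $q_s\le\exp(-\sum_{j\le s}\xi_j)$. Take $s=\lceil\log(2n)/(\bar\xi-\eta)\rceil$ in \eqref{eq:trap}.

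\emph{Part (c).} For each $s\ge1$, generate in advance the weights of the first index that arm $1$ computes from $s$ rewards. Let $E_s$ be the event that this index is below $-\Delta$. Either $T_2(n)\ge n/2$, or all these indices with $s\le n/2$ are used within the first $n$ rounds. In both cases $T_2(n)\ge\sum_{s\le n/2}\mathbb I(E_s)$. By Theorem \ref{thm:aux}(d),
\[
\PP(E_s)\ge\PP\Big(\sum_{j\le s}w_jW_j<-\Delta s\Big)\ge\tfrac14\,\PP\Big(\max_{j\le s}|w_jW_j|>\Delta s\Big)=\Omega(s^{1-\alpha}).
\]
Summing over $s\le n/2$ completes the proof. \qed

\begin{lemma}\label{lem:tanh}
If $\EE\tanh(\lambda V)=0$ for all $\lambda>0$, then $V$ is symmetric about $0$.
\end{lemma}
\begin{proof}
Let $\chi$ be the difference of the laws of $V$ and $-V$, restricted to $(0,\infty)$. Then $\int\tanh(e^yx)\,\chi(dx)=0$ for all $y$. Differentiating in $y$ gives $\int f(y+\log x)\,\chi(dx)=0$, where $f(y)=e^y/\cosh^2(e^y)$.

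As $f$ is positive and $f(y)=O(e^{-|y|})$, its Fourier transform is analytic and not identically zero, so its zeros are isolated. Taking Fourier transforms, we see that $\omega\mapsto\int x^{\mathrm i\omega}\chi(dx)$ vanishes outside a discrete set. By continuity it vanishes everywhere, and hence $\chi=0$.
\end{proof}

\section{Auxiliary Results}

\begin{theorem}\label{thm:aux}
The following statements are classical.
\begin{enumerate}
\item[(a)] \emph{Logarithmic Sobolev inequality \citep[Theorem 5.1]{blm}.} If $A$ is a uniform subset of $[s]$ and $f$ is a real function of $A$, then
\[
\mathrm{Ent}(f^2)\doteq\EE[f^2\log f^2]-\EE[f^2]\log\EE[f^2]\le\sum_{j=1}^s\EE\big(f(A)-f(A\triangle\{j\})\big)_+^2 .
\]
\item[(b)] \emph{\citet{hr}.} If the $\xi_j$ are i.i.d.\ with finite variance and $x>\EE\xi_1$, then $\sum_s\PP(\xi_1+\dots+\xi_s>xs)<\infty$.
\item[(c)] \emph{L\'evy's Borel--Cantelli lemma \citep[Section 12.15]{williams}.} Let the events $E_t$ be adapted to $(\mathcal F_t)$, and let $P_n=\sum_{t\le n}\PP(E_t\mid\mathcal F_{t-1})$. Almost surely, either $P_n$ stays bounded or $P_n^{-1}\sum_{t\le n}\mathbb I(E_t)\to1$.
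\item[(d)] \emph{L\'evy's inequality \citep[Proposition 2.3]{lt}.} For independent symmetric $\xi_j$ and $x>0$, we have $\PP(\max_j|\xi_j|>x)\le2\,\PP(|\sum_j\xi_j|>x)$.
\item[(e)] \emph{\citet{lai}; \citet{bk}.} Suppose a policy has $R_n=o(n^\beta)$ for all $\beta>0$ on all bandits with arms from a given class of integrable laws. Then $\liminf_n\EE T_i(n)/\log n\ge1/\mathrm{KL}(\nu_i,\nu')$ for every $i\ge2$ and every $\nu'$ in the class whose mean exceeds $\mu_1$.
\end{enumerate}
\end{theorem}

\end{document}
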